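# The Non-Linear Single-Factor Model: Optimal Rate and Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the pricing component of the model $r_{it}=h(f_t\lambda_i)+\varepsilon_{it}$ can be estimated from an $N\times T$ panel. With $n=\min(N,T)$, the bound of Borri, Chetverikov, Liu, and Tsyvinski (2024) on the mean squared error of their sieve estimator is at best of order $\log(NT)/n$. We show that the same estimator attains $\log\log n/n$, under their condition on $h$ and a weaker condition on the noise. This rate is optimal. With Gaussian noise of variance $\sigma^2$, the minimax risk is $(4+o(1))\sigma^2(1/N+1/T)\log\log n$, and the lower bound holds for one fixed, known link function. We also obtain the minimax rate for Hölder link functions of any smoothness.

## 1 Introduction

In a linear factor model with a fixed number of factors, the common component can be estimated with mean squared error of order $1/n$, where $n=\min(N,T)$. This paper finds the corresponding quantity for the HFL model

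$$r_{it}=h(f_t\lambda_i)+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}$$

Here $r_{it}$ is an asset return and $\varepsilon_{it}$ is noise. The link function $h$, the factor values $f_t\in(0,1]$, and the loadings $\lambda_i\in(0,1]$ are unknown.

The model is due to Borri, Chetverikov, Liu, and Tsyvinski (2024), henceforth BCLT. They fit it by least squares, replacing $h$ by a polynomial of degree $K$ with bounded coefficients. If such polynomials approximate $h$ with error $O(K^{-\alpha})$, their Theorem 3.1 bounds the mean squared error of the fit by

$$O_P\left(\frac{(T+N+K)\log(TNK)}{NT}+K^{-2\alpha}\right). \tag{2}$$

No choice of $K$ takes this bound below the order $\log(NT)/n$.

Our first result replaces (2) by a finite-sample inequality for the same estimator. It is never weaker than (2), it allows dependent noise, and it yields the rate $\log\log n/n$ over a wide range of $K$.

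Our second result shows that this rate is optimal and identifies the constant. Under the BCLT condition on $h$ and with Gaussian noise, the minimax risk is

$$(4+o(1))\,\sigma^2\left(\frac1N+\frac1T\right)\log\log n,$$

whatever the relative sizes of $N$ and $T$. A two-step estimator attains the constant without knowing $\alpha$. The lower bound uses a single link function that does not change with the sample size. The iterated logarithm is therefore unavoidable even when $h$ is held fixed, as it is in (2).

The reason for this rate is as follows. A polynomial with bounded coefficients can oscillate quickly only near $x=1$. At the precision that matters, it is described by about $\log n$ geometric scales around that point, with about $\log n$ oscillations on each scale. Each asset and each period can thus hide among about $(\log n)^2$ nearly orthogonal alternatives. Choosing among $M$ such alternatives costs $2\sigma^2\log M$.

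Our third result removes the bound on the coefficients, which forces $h$ to be analytic on $[0,1)$. We show that unconstrained sieve least squares attains the minimax rate over every Hölder class.

Our paper is related to work on matrices with latent row and column variables. Gao, Lu, and Zhou (2015) and Gao, Lu, Ma, and Zhou (2016) found the minimax rates for block models and Hölder graphons. In the latter case the rate never improves on $\log n/n$. Xu (2018) asked whether that rate remains optimal for analytic graphons, and we answer the analogous question for model (1). The closest work in technique is Zheng (2026), who obtains an iterated logarithm for Gaussian process confidence bands from an entropy bound for polynomial images. We use a version of that bound. Appendix A.4 discusses these and other sources.

Section 2 sets up the estimator, and Section 3 gives its rate of convergence. Section 4 determines the minimax risk. Section 5 treats Hölder link functions, and Section 6 concludes. All proofs are in the Appendix.

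## 2 Model and Estimation

Write (1) as $r=\theta+\varepsilon$, where $\theta$ is the $N\times T$ matrix with entries $h(f_t\lambda_i)$. We treat factors and loadings as fixed. If they are random, our assumptions and conclusions are conditional on them. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Frobenius norm and inner product. For an estimator $\widetilde\theta$, put

$$\operatorname{MSE}(\widetilde\theta)=\frac{\|\widetilde\theta-\theta\|^2}{NT}.$$

We write $n=\min(N,T)$ and $m=N+T$, so that $1/n\le m/(NT)\le 2/n$. All limits are taken as $n\to\infty$, with no restriction on $N/T$. The letter $C$ denotes universal constants.

For an integer $K\ge1$ and $L\in(0,\infty]$, let $\Theta_{K,L}$ be the set of matrices with entries

$$\sum_{j=0}^K c_j(\phi_tl_i)^j,\qquad c_j\in\mathbb R,\quad |c_j|\le L,\quad \phi_t,l_i\in(0,1].$$

The sieve least squares estimator is any measurable $\widehat\theta\in\Theta_{K,L}$ with

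$$\|r-\widehat\theta\|^2\le\inf_{v\in\Theta_{K,L}}\|r-v\|^2+\sigma^2, \tag{3}$$

where $\sigma$ is the noise level in Assumption 3.1 below. Every exact minimizer satisfies (3), so this covers the BCLT estimator $\widehat\theta_{it}=\widehat h(\widehat f_t\widehat\lambda_i)$. The tolerance only serves to guarantee existence.

**Remark** (Computation). Like the theorem of BCLT, our results concern global minimization of a non-convex criterion. We make no claim about computing time.

## 3 Rate of Convergence

We work under two assumptions.

**Assumption 3.1** (Idiosyncratic Noise). *There is a constant $\sigma>0$ such that $E\exp\langle u,\varepsilon\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^{N\times T}$.*

This holds for independent mean-zero errors with bounded sub-Gaussian norms, which is the case studied by BCLT. It continues to hold after any linear transformation of such errors with bounded operator norm. It thus allows serial and cross-sectional dependence.

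**Assumption 3.2** (Approximation Error). *There are constants $\alpha,L_0,B>0$ such that, for every $K\ge1$, some polynomial of degree at most $K$ with coefficients in $[-L_0,L_0]$ is within $BK^{-\alpha}$ of $h$ uniformly on $[0,1]$.*

This is Assumption 3.2 of BCLT with its constants named. We denote the class of such functions by $\mathcal H(\alpha,L_0,B)$.

The variance of the estimator is governed by the effective degree

$$\kappa=2+\min\left\{K,\ \log^2\big(nK(3+L/\sigma)\big)\right\},$$

which equals $K+2$ when $L=\infty$.

**Theorem 3.1** (Rate of Convergence). *Let Assumption 3.1 hold. For every matrix $\theta$ and every $x\ge0$, with probability at least $1-e^{-x}$,*

$$\|\widehat\theta-\theta\|^2\le C\inf_{v\in\Theta_{K,L}}\|v-\theta\|^2+C\sigma^2(m\log\kappa+\kappa+x). \tag{4}$$

*If Assumption 3.2 also holds and $L\ge L_0$, then*

$$E\operatorname{MSE}(\widehat\theta)\le C\left(\sigma^2\,\frac{(N+T)\log\kappa+\kappa}{NT}+B^2K^{-2\alpha}\right). \tag{5}$$

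*In particular, if $L\in[L_0,\infty)$ is fixed and $n^{1/(2\alpha)}\le K\le\exp((\log n)^a)$ for some fixed $a$, then*

$$E\operatorname{MSE}(\widehat\theta)=O\left(\frac{\log\log n}{n}\right). \tag{6}$$

We prove the theorem in Appendix A.1. Since $\kappa\le K+2$, bound (5) implies (2). The rate (6) does not involve the longer side of the panel, and it is insensitive to $K$. For example, $K=\lceil n^{\log\log n}\rceil$ works for every $\alpha$. When $K$ is fixed, as in the empirical work of BCLT, the variance term is $O(1/n)$, the same order as in a linear factor model.

## 4 Minimax Risk

In this section the errors are independent $N(0,\sigma^2)$ variables, with $\sigma$ fixed and known. We first define the estimator that attains the optimal constant.

Let $w=\log\kappa$, draw an independent matrix $Z$ of independent $N(0,\sigma^2)$ variables, and set

$$r'=r+\sqrt w\,Z,\qquad r''=r-Z/\sqrt w.$$

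These two panels are independent and have mean $\theta$. Their noise variances are $\sigma^2(1+w)$ and $s^2=\sigma^2(1+1/w)$.

In the first step, compute the estimator (3) from $r'$ and call it $\widehat\theta'$. Start with $\mathcal V=\{\widehat\theta'\}$ and run through a fixed dense sequence in $\Theta_{K,L}$. Add a point to $\mathcal V$ if it is within $R=w^2\sigma\sqrt m$ of $\widehat\theta'$ and at least $3\sigma\sqrt m$ from all points already in $\mathcal V$. The resulting set is finite.

In the second step, draw an independent standard Brownian bridge $\mathbb B_u$, $u\in[0,1]$, in $\mathbb R^{N\times T}$, and put $Y_u=ur''+s\mathbb B_u$. Let $\bar v_u$ be the average of the points $v\in\mathcal V$ with weights proportional to

$$\exp\left\{\big(\langle v,Y_u\rangle-u\|v\|^2/2\big)/s^2\right\}. \tag{7}$$

The two-step estimator is $\check\theta=\int_0^1\bar v_u\,du$.

**Theorem 4.1** (Minimax Risk). *Fix $\alpha,L_0,B>0$.*

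*(i) With the infimum taken over all estimators,*

$$\inf_{\widetilde\theta}\ \sup_{h\in\mathcal H(\alpha,L_0,B)}\ \sup_{f,\lambda}\ E\operatorname{MSE}(\widetilde\theta)=(4+o(1))\,\sigma^2\left(\frac1N+\frac1T\right)\log\log n.$$

*The estimator $\check\theta$ with $K=L=\lceil n^{\log\log n}\rceil$ attains the right-hand side.*

*(ii) There is a function $h_*\in\mathcal H(\alpha,L_0,B)$, not depending on $N$ or $T$, such that when $h=h_*$, for every $\eta>0$,*

$$\inf_{\widetilde\theta}\ \sup_{f,\lambda}\ P\left\{\operatorname{MSE}(\widetilde\theta)\ge(4-\eta)\,\sigma^2\left(\frac1N+\frac1T\right)\log\log n\right\}\to1.$$

We prove the theorem in Appendix A.2. Together with (6), it shows that the BCLT estimator is rate-optimal. The estimators in part (ii) may use knowledge of $h_*$, so the iterated logarithm is a cost of not knowing the factors and loadings.

**Remark** (Interpretation). The theorem is a worst-case statement, and the unfavorable factors and loadings vary with $(N,T)$. It is also asymptotic in $\log\log n$, so the constant should not be read as a numerical approximation for panels of moderate size.

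## 5 Additional Results

Under Assumption 3.2, the coefficients of the approximating polynomials converge along a subsequence. Hence $h$ equals a convergent power series on $[0,1)$. The Kolmogorov–Arnold representation that motivates model (1) can produce much rougher functions. Inequality (4) with $L=\infty$ covers such functions.

Let $k=\lceil\alpha\rceil-1$. Let $\mathcal C(\alpha,B)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $B$ and which satisfy $|h^{(k)}(x)-h^{(k)}(y)|\le B|x-y|^{\alpha-k}$.

**Theorem 5.1** (Hölder Link Functions). *Fix $\alpha,B>0$. With the Gaussian noise of Section 4,*

$$\inf_{\widetilde\theta}\ \sup_{h\in\mathcal C(\alpha,B)}\ \sup_{f,\lambda}\ E\operatorname{MSE}(\widetilde\theta)\asymp\frac{\log n}{n}+(NT)^{-2\alpha/(2\alpha+1)}.$$

*The estimator (3) with $L=\infty$ and $K=\lceil\min\{n^{1/(2\alpha)},(NT)^{1/(2\alpha+1)}\}\rceil$ attains this rate for any noise satisfying Assumption 3.1. If $\alpha>1/2$, the Gaussian minimax risk equals $(1+o(1))(\sigma^2/\alpha)(1/N+1/T)\log n$.*

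We prove the theorem in Appendix A.3. It shows that no finite amount of smoothness removes the factor $\log n$. The faster rate (6) comes from the bound on the coefficients in Assumption 3.2.

## 6 Conclusion

Under the assumptions of BCLT, sieve least squares estimates the pricing component at the rate $\log\log n/n$, and no estimator has a better worst-case rate. With Gaussian noise, the minimax risk is asymptotically $4\sigma^2(1/N+1/T)\log\log n$. The worst-case cost of the non-linear link, relative to a linear factor model, is therefore an iterated logarithm. We leave open whether a polynomial-time procedure can attain this rate.

## References

Borri, N., D. Chetverikov, Y. Liu, and A. Tsyvinski (2024). One factor to bind the cross-section of returns. arXiv:2404.08129.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Donoho, D., and I. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99, 277–303.

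Dudley, R. (1978). Central limit theorems for empirical measures. *Annals of Probability* 6, 899–929.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Freeman, H., and D. Kristensen (2026). Identification and estimation in panel data models with nonparametric two-way fixed effects. arXiv:2608.27155.

Ganti, R., L. Balzano, and R. Willett (2015). Matrix completion under monotonic single index models. arXiv:1512.08787.

Gao, C., Y. Lu, Z. Ma, and H. Zhou (2016). Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research* 17. arXiv:1512.00150.

Gao, C., Y. Lu, and H. Zhou (2015). Rate-optimal graphon estimation. *Annals of Statistics* 43, 2624–2652.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer.

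Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56, 3712–3720.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *International Conference on Machine Learning*. arXiv:1709.03183.

Yang, Y., and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1564–1599.

Zhang, Y., and J. Kileel (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

Zheng, Y. (2026). Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

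## A Econometrics Appendix

### A.1 Proof of Theorem 3.1

We use two published results.

- **Warren (1968, Theorem 3).** If $q\ge p$, then $q$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(4e\Delta q/p)^p$ sign vectors in $\{-1,1\}^q$.
- **Dudley's inequality (Vershynin 2018, Theorem 8.1.6).** Let $U$ be a subset of the unit ball that contains $0$, with covering numbers $\mathcal N(\zeta,U)$. Under Assumption 3.1, with probability at least $1-e^{-x}$,
$$\sup_{u\in U}\langle\varepsilon,u\rangle\le C\sigma\left(\int_0^1\sqrt{\log\mathcal N(\zeta,U)}\,d\zeta+\sqrt{1+x}\right).$$

The first lemma is a version of Lemma A.1 in Zheng (2026). We give the proof because we need the leading constant. For $z\ge1$, put

$$\Lambda(z)=\log(32ez)+\log\big(2\log(32ez)\big).$$

**Lemma A.1.** *Let $F$ map $\mathbb R^p$ to a Euclidean space, with coordinates that are polynomials of degree at most $\Delta$, where $\Delta\ge1$. Let $0<\zeta\le1$. If $M$ points of the form $F(\xi)/\|F(\xi)\|$ are pairwise at least $\zeta$ apart, then $\log M\le p\Lambda(\Delta/\zeta)$.*

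*Proof.* Put $y=p^{-1}\log M$. We may assume $y>1$. Take $q=\lceil2\pi\zeta^{-1}\log M\rceil$, so that $p\le q\le8py/\zeta$. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors.

The hyperplane orthogonal to $g_k$ separates two unit vectors with probability equal to their angle divided by $\pi$. For our points this is at least $\zeta/\pi$. Since $\binom M2e^{-q\zeta/\pi}<1$, there is a realization in which every pair is separated and no point lies on a hyperplane.

The polynomials $\langle g_k,F(\cdot)\rangle$ then realize $M$ distinct sign vectors. Warren's theorem gives $y\le\log(32e\Delta/\zeta)+\log y$. Since $\log y\le y/2$, we have $y\le2\log(32e\Delta/\zeta)$. Substituting this into $\log y$ proves the claim. ∎

The next lemma lowers the degree. For integers $G,D\ge1$, let $\Gamma(G,D)$ be the set of matrices with entries

$$p_{\min(j_t,k_i)}(\phi_tl_i).$$

Here the labels $j_t,k_i$ range over $\{0,\dots,G-1\}$, the vector $\xi=(\phi,l)$ ranges over $\mathbb R^m$, and $p_0,\dots,p_{G-1}$ are arbitrary polynomials of degree at most $D$. Put $d=G(D+1)$.

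There are $G^m$ labelings. For each of them, the vectorized matrix has the form $X(\xi)c$, where $c\in\mathbb R^d$ collects the coefficients and the entries of $X(\xi)$ are polynomials of degree at most $2D$.

**Lemma A.2.** *There are $G,D\geq 1$ with $d\le C\kappa$ such that every $v\in\Theta_{K,L}$ has an approximation $\gamma(v)\in\Gamma(G,D)$ with*

$$\max_{i,t}|v_{it}-\gamma(v)_{it}|\le\sigma/n,\qquad\text{and hence}\qquad\|v-\gamma(v)\|\le\sigma\sqrt m.$$

*Proof.* The pair $(G,D)=(1,K)$ gives zero error and $d=K+1$. By the definition of $\kappa$, it suffices to show that for $L<\infty$ we may also take

$$G=J+1,\qquad J=\lceil\log_2K\rceil,\qquad D=\lceil4\log(2+12nKL/\sigma)\rceil.$$

Let $v_{it}=p(\phi_tl_i)$. Label $y\in(0,1]$ by the largest $j\in\{0,\dots,J\}$ with $1-y\le2^{-j}$. Let $j$ be the smaller of the labels of $\phi_t$ and $l_i$. Put $x=\phi_tl_i$, $\rho_j=\min(1,2^{1-j})$, and $x_j=1-\rho_j$. We have

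$$\max(1-\phi_t,1-l_i)\le1-x\le(1-\phi_t)+(1-l_i).$$

Therefore $0\le x-x_j\le\rho_j$ in all cases, and $x-x_j\le\frac34\rho_j$ if $j<J$.

Consider the complex disc centered at $x_j$, with radius $\rho_j$ if $j<J$ and radius $\frac43\rho_J$ if $j=J$. In both cases $|x-x_j|$ is at most three quarters of the radius. Since $\rho_J\le2/K$, the disc lies in $\{|z|\le1+2/(3K)\}$. On that set, $|p(z)|\le e^{2/3}L(K+1)\le4LK$.

Let $p_j$ be the Taylor polynomial of $p$ at $x_j$ of degree $D$. Cauchy's estimates give

$$|p(x)-p_j(x)|\le4LK\sum_{k>D}(3/4)^k\le12LKe^{-D/4}\le\sigma/n.$$

The Frobenius bound follows from $NT/n^2\le m$. ∎

**Lemma A.3.** *Fix a matrix $v$. With probability at least $1-e^{-x}$,*

$$\langle\varepsilon,\gamma-v\rangle\le C\sigma\sqrt{m\log d+d+x}\ \|\gamma-v\|\qquad\text{for all }\gamma\in\Gamma(G,D).$$

*Proof.* Let $U$ be the union, over labelings and over $\xi$, of the unit balls of the column spaces of $[X(\xi),v]$. This set contains $(\gamma-v)/\|\gamma-v\|$ for every $\gamma\ne v$.

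Fix a labeling and a nonempty subset $I$ of the $d+1$ columns, and let $X_I(\xi)$ be the corresponding submatrix. Where $X_I$ has full column rank, let $\Pi_I(\xi)$ be the orthogonal projection onto its range. The map

$$F=X_I\operatorname{adj}(X_I^\top X_I)X_I^\top$$

is polynomial in $\xi$, of degree at most $4D(d+1)$. At points of full rank it equals $\det(X_I^\top X_I)\Pi_I$, so $F/\|F\|=\Pi_I/\sqrt{|I|}$. By Lemma A.1, these projections have a $\zeta/2$-net in Frobenius norm whose log-cardinality is at most

$$m\Lambda\big(8D(d+1)^{3/2}/\zeta\big)\le Cm\log(d/\zeta).$$

Suppose $u=\Pi_Iu$ and $\|u\|\le1$. If $\Pi'$ is the nearest element of the net, then $\|u-\Pi'u\|\le\zeta/2$. The unit ball of the range of $\Pi'$ has a $\zeta/2$-net of size at most $(5/\zeta)^{d+1}$. There are at most $G^m2^{d+1}$ choices of the labeling and of $I$, and $G\le d$. Hence

$$\log\mathcal N(\zeta,U)\le C\{m\log d+(m+d)\log(2/\zeta)\},\qquad0<\zeta\le1.$$

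Since $d\ge2$, Dudley's inequality gives the claim. ∎

We now prove the theorem. Choose a non-random $v\in\Theta_{K,L}$ for which $\|v-\theta\|^2$ is within $\sigma^2$ of its infimum. Expanding (3) gives

$$\|\widehat\theta-v\|^2\le2\|v-\theta\|\,\|\widehat\theta-v\|+2\langle\varepsilon,\widehat\theta-v\rangle+\sigma^2. \tag{8}$$

A union bound over the $2^{NT}$ sign matrices shows that $\sum_{i,t}|\varepsilon_{it}|\le2\sigma(NT+x)$ with probability at least $1-e^{-x}$. Write $\widehat\theta-v$ as the sum of $\gamma(\widehat\theta)-v$ and $\widehat\theta-\gamma(\widehat\theta)$, and note that $NT/n\le m$. By Lemmas A.2 and A.3, with probability at least $1-2e^{-x}$,

$$\langle\varepsilon,\widehat\theta-v\rangle\le C\sigma\sqrt{m\log\kappa+\kappa+x}\,\big(\|\widehat\theta-v\|+\sigma\sqrt m\big)+2\sigma^2(m+x).$$

Insert this into (8), solve the quadratic inequality for $\|\widehat\theta-v\|$, and replace $x$ by $x+\log2$. The triangle inequality then gives (4).

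Under Assumption 3.2, the infimum in (4) is at most $NTB^2K^{-2\alpha}$, and integrating the tail bound gives (5). Under the conditions of (6), $K^{-2\alpha}\le1/n$ and $\kappa$ is bounded by a power of $\log n$. This gives (6). ∎

### A.2 Proof of Theorem 4.1

#### Upper bound

**Lemma A.4.** *Suppose $\kappa\to\infty$ and $\kappa=o(m)$. Uniformly over any set of matrices $\theta$ on which $\inf_{v\in\Theta_{K,L}}\|v-\theta\|^2=O(m)$,*

$$E\|\check\theta-\theta\|^2\le(2+o(1))\,\sigma^2m\log\kappa.$$

*Proof.* We first bound the risk given $r'$. Conditionally on $r'$, the set $\mathcal V$ is fixed and $(Y_u-u\theta)/s$ is a standard Brownian motion. Let $\mathcal Z_u$ be the average of the weights (7) over $v\in\mathcal V$, so that $\mathcal Z_0=1$. Itô's formula gives

$$s^2\,d\log\mathcal Z_u=\langle\bar v_u,dY_u\rangle-\tfrac12\|\bar v_u\|^2du.$$

Since $\bar v_u$ is bounded, the martingale part has mean zero, and

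$$2s^2E[\log\mathcal Z_1\mid r']=\|\theta\|^2-\int_0^1E\big[\|\bar v_u-\theta\|^2\mid r'\big]\,du.$$

Keeping only the term of $\mathcal Z_1$ indexed by $v$ shows that the left-hand side is at least $\|\theta\|^2-\|v-\theta\|^2-2s^2\log|\mathcal V|$. By Jensen's inequality,

$$E\big[\|\check\theta-\theta\|^2\mid r'\big]\le\min_{v\in\mathcal V}\|v-\theta\|^2+2s^2\log|\mathcal V|. \tag{9}$$

Next we bound the first term in (9). Take $v_0$ in the dense sequence with $\|v_0-\theta\|^2=O(m)$. Apply (4) to $r'$, with $\sigma^2(1+w)$ in place of $\sigma^2$. This change can only decrease $\kappa$, so $E\|\widehat\theta'-v_0\|^4=O(m^2w^4)$.

If $\|\widehat\theta'-v_0\|\le R$, some point of $\mathcal V$ is within $3\sigma\sqrt m$ of $v_0$. Otherwise we use the point $\widehat\theta'\in\mathcal V$. Therefore

$$E\min_{v\in\mathcal V}\|v-v_0\|^2\le9\sigma^2m+R^{-2}E\|\widehat\theta'-v_0\|^4=O(m),$$

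and the first term in (9) has expectation $O(m)$.

Finally we count $\mathcal V$. For $v\in\mathcal V$, put $y_v=(\gamma(v)-\widehat\theta')/(2R)$. By Lemma A.2, once $w\ge1$ these points lie in the unit ball and are at least $1/(2w^2)$ apart.

The unit vectors $(y_v,1)/\|(y_v,1)\|$ are then at least $1/(4w^2)$ apart. To see this, write two of them as $(a,b)$ and $(a',b')$, with $b,b'$ scalar. Since $b\ge1/\sqrt2$ and $\|a'/b'\|\le1$,

$$\|a/b-a'/b'\|\le\sqrt2\,\big(\|a-a'\|+|b-b'|\big)\le2\|(a,b)-(a',b')\|.$$

For each labeling, these unit vectors are normalized values of the map

$$(\xi,c)\mapsto\big((X(\xi)c-\widehat\theta')/(2R),\ 1\big),$$

which has $m+d$ variables and degree at most $2D+1$. By Lemma A.1 and $G(2D+1)\le2d\le C\kappa$,

$$\begin{aligned}\log|\mathcal V|&\le m\log G+(m+d)\Lambda\big(4w^2(2D+1)\big)\\&\le(m+d)\big(\log\kappa+O(\log w)\big)=(1+o(1))\,m\log\kappa.\end{aligned}$$

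Since $s^2\to\sigma^2$, the lemma follows from (9). ∎

With $K=L=\lceil n^{\log\log n}\rceil$, we have $\kappa=(\log n)^{2+o(1)}$. For large $n$, we also have $L\ge L_0$ and $NTB^2K^{-2\alpha}\le m$. Lemma A.4 gives the upper bound in part (i).

The lower bound in part (i) follows from part (ii), which we prove in the rest of this section.

#### A general lower bound

**Lemma A.5.** *Fix $\eta\in(0,1/3)$, let $M,S\to\infty$, and put $\mu=\sigma\sqrt{2(1-\eta)\log M}$. Let $\{e_{ak}:1\le a\le S,\ 1\le k\le M\}$ be orthonormal matrices. Suppose that matrices $\theta_\omega$, indexed by $\omega\in\{1,\dots,M\}^S$, satisfy*

$$\max_\omega\|\theta_\omega-\theta^0_\omega\|^2=o(S),\qquad\text{where}\quad\theta^0_\omega=\mu\sum_{a=1}^Se_{a\omega_a}. \tag{10}$$

*Draw $\omega$ uniformly and observe $r=\theta_\omega+\varepsilon$. Then, uniformly over estimators, including randomized ones,*

$$P\big\{\|\widetilde\theta-\theta_\omega\|^2\ge2(1-3\eta)\sigma^2S\log M\big\}\to1.$$

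*Proof.* Let $P_0$ be the joint law of $\omega$ and the data when the mean is $\theta^0_\omega$ instead of $\theta_\omega$. Under $P_0$, the $\omega_a$ are independent given $r$. The posterior of $\omega_a$ depends only on the vector $(\langle r,e_{ak}\rangle)_{k\le M}$, and these vectors are independent across $a$.

Let $\pi_a$ be the largest posterior probability for $\omega_a$. Its mean is the success probability of the best guess of $\omega_a$. With independent standard normal variables $Z_k$,

$$E_0\pi_a=P\Big\{\mu/\sigma+Z_1\ge\max_{2\le k\le M}Z_k\Big\}\to0,$$

because the maximum divided by $\sqrt{2\log M}$ tends to one in probability.

Let $\widetilde\theta_a$ be the projection of $\widetilde\theta$ onto the span of $e_{a1},\dots,e_{aM}$, and define

$$\mathcal L_a=\{k:\|\widetilde\theta_a-\mu e_{ak}\|^2<(1-\eta)\mu^2\}.$$

The average squared distance from any point to $q$ of the matrices $\mu e_{ak}$ is at least $(1-1/q)\mu^2$. Hence $|\mathcal L_a|\le1/\eta$.

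Let $V$ be the number of indices $a$ with $\omega_a\in\mathcal L_a$. Conditioning on the data gives

$$E_0e^V\le E_0\prod_{a=1}^S(1+2\pi_a/\eta)=e^{o(S)}.$$

Thus $P_0(V\ge\eta S)\le e^{-\eta S/2}$ eventually. By (10), the Kullback–Leibler divergence $\operatorname{KL}(P,P_0)$ is $o(S)$. The data-processing inequality for the event $\{V\ge\eta S\}$ yields

$$P(V\ge\eta S)\le\frac{\operatorname{KL}(P,P_0)+\log2}{\eta S/2}\to0.$$

On the complementary event,

$$\|\widetilde\theta-\theta^0_\omega\|^2\ge(1-\eta)^2S\mu^2=2(1-\eta)^3\sigma^2S\log M.$$

The lemma follows from (10), the triangle inequality, and $(1-\eta)^3>1-3\eta$. ∎

#### The link function

Let $q=\lceil\alpha\rceil+1$ and $A=3q+15$. Define the entire functions $\varphi_j$ and the series $H$ by

$$\varphi_j(u)=\frac{\sin(ju)}{ju}\,e^{-ju^2},\qquad H(z)=\sum_{j\ge1}e^{-Aj}\varphi_j\big(\log(1-z)+3j\big),$$

where $z\in\mathbb C\setminus[1,\infty)$ and the logarithm is the principal branch.

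We check that a multiple of $H$ satisfies Assumption 3.2. Let $u=\log(1-z)+3j$ have real part $a$. Its imaginary part is less than $\pi$ in absolute value. Since $|\sin(y)/y|\le e^{|\operatorname{Im}y|}$ and $\pi+\pi^2<14$, we have $|\varphi_j(u)|\le e^{14j-ja^2}$. Also $|1-z|^q=e^{qa-3qj}$. The $j$th term of $H$ is therefore bounded by

$$e^{-j}e^{-ja^2-qa}|1-z|^q\le e^{-j}e^{q^2/4}|1-z|^q.$$

Hence $H$ is analytic and $|H(z)|\le e^{q^2/4}|1-z|^q$.

For $|z|<1$, the disc of radius $|1-z|/2$ around $z$ avoids $[1,\infty)$. Cauchy's estimate on this disc gives $|H^{(q)}(z)|\le q!\,3^qe^{q^2/4}$. It follows that the $k$th Taylor coefficient of $H$ at zero, which is real, is $O(k^{-q})$. Setting $H(1)=0$, truncation at degree $K$ has uniform error $O(K^{1-q})=O(K^{-\alpha})$ on $[0,1]$. Thus

$$h_*=c_*H\in\mathcal H(\alpha,L_0,B)$$

for a small enough constant $c_*>0$.

Put $\delta_j=c_*e^{-Aj}$. Near $1-e^{-3j}$, the $j$th term dominates:

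$$\big|h_*(1-e^{u-3j})-\delta_j\varphi_j(u)\big|\le\delta_je^{-j}\qquad\text{for }u\in[-1,1]\text{ and }2j\ge A+4. \tag{11}$$

To verify (11), consider a term $j'\ne j$ and put $b=|j'-j|$. Its argument is real and has absolute value at least $2b$, and $j'b\ge j-1$. The term is thus at most

$$\delta_j\exp(Ab-4j'b^2)\le\delta_j\exp\{b(A-4(j-1))\}\le\delta_je^{-2jb}$$

in absolute value. Each $b$ occurs at most twice, and $2\sum_{b\ge1}e^{-2jb}\le e^{-j}$.

#### The factors and loadings

Fix $\eta\in(0,1/3)$ and set

$$J=\left\lfloor\frac{\log n}{2A+1/4}\right\rfloor,\qquad Q=\lfloor J^{1-\eta}\rfloor,\qquad M=Q^2.$$

Take $\mu$ as in Lemma A.5, so that $\mu^2=O(\log J)$.

A *type* is a pair $(j,k)$ of integers with $J-2Q<j\le J$ and $1\le k\le Q$. We call it even or odd according to the parity of $j$. There are $M$ types of each parity. To each type we attach the values

$$f^{(j,k)}=1-e^{-3j}\left(\frac12+\frac{k}{20Q}\right),\qquad\lambda^{(j,k)}=1-e^{-3j}\left(\frac12-\frac{k}{20Q}\right).$$

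We show that $h_*(f^{(j,k)}\lambda^{(j',k')})$ is negligible unless the two types coincide. All bounds below are uniform over types and hold for large $n$.

First let $j\ne j'$ and $j_0=\min(j,j')$. Then

$$e^{3j_0}\big(1-f^{(j,k)}\lambda^{(j',k')}\big)\in[0.45,\ 0.55(1+e^{-3})]\subset[e^{-1},e^{-1/2}].$$

By (11), with $u\in[-1,-1/2]$,

$$h_*\big(f^{(j,k)}\lambda^{(j',k')}\big)^2\le4\delta_{j_0}^2e^{-j_0/2}=e^{-(2A+1/2)J+o(J)}=o(1/n). \tag{12}$$

Now let $j=j'$. Then $f^{(j,k)}\lambda^{(j,k')}=1-e^{u-3j}$, where

$$u=\log\left(1+\frac{k-k'}{20Q}-\tau\right)\qquad\text{for some }\tau\in[0,e^{-3j}].$$

If $k=k'$, then $|u|\le2e^{-3j}$ and $\varphi_j(u)=1+O(e^{-j})$. If $k\ne k'$, then $|k-k'|/(40Q)\le|u|\le1$, so $|\varphi_j(u)|\le40Q/(j|k-k'|)$. By (11),

$$\sum_{k'=1}^Q\left(\frac{h_*(f^{(j,k)}\lambda^{(j,k')})}{\delta_j}-\mathbf 1\{k=k'\}\right)^2=O\left(\frac{Q^2}{J^2}+Qe^{-2j}\right)=O(J^{-2\eta}). \tag{13}$$

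The same bound holds for the sum over $k$ with $k'$ fixed.

We now assign types to assets and periods. Let $\nu_j=\lfloor\mu^2/\delta_j^2\rfloor$, which is positive for large $n$.

- For each even type $(j,k)$, set aside $\nu_j$ *reference assets* with loading $\lambda^{(j,k)}$.
- For each odd type $(j,k)$, set aside $\nu_j$ *reference periods* with factor value $f^{(j,k)}$.
- Each remaining period is *free*. Its factor value is $f^{(j,k)}$ for an unknown even type.
- Each remaining asset is *free*. Its loading is $\lambda^{(j,k)}$ for an unknown odd type.

The number of reference assets and periods is at most $2M\mu^2/\delta_J^2=e^{2AJ+o(J)}=o(n)$. There are thus $S=(1-o(1))m$ free assets and periods. Let $\omega$ list their types, and let $\theta_\omega$ be the resulting matrix $(h_*(f_t\lambda_i))$.

For a free period and an even type $(j,k)$, take the matrix that equals $\nu_j^{-1/2}$ where that period meets the reference assets of that type, and zero elsewhere. Do the same for a free asset and an odd type. These $SM$ matrices have unit norm and disjoint supports. We use them as the $e_{ak}$ of Lemma A.5.

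It remains to verify (10). Consider first the entries whose asset and period have different values of $j$. The matrix $\theta^0_\omega$ vanishes there, and by (12) these entries contribute $NT\cdot o(1/n)=o(m)$ to $\|\theta_\omega-\theta^0_\omega\|^2$. By parity, they include all free–free entries and all reference–reference entries.

Each remaining entry pairs a free asset or period, of type $(j,k)$ say, with a reference period or asset having the same $j$. By (13), the total contribution of one free asset or period is at most

$$2\nu_j\delta_j^2\,O(J^{-2\eta})+2\big(\mu-\delta_j\sqrt{\nu_j}\big)^2\le O(\mu^2J^{-2\eta})+2\delta_j^2=o(1).$$

This proves (10).

Since $\log M=(2(1-\eta)+o(1))\log\log n$, Lemma A.5 shows that with probability tending to one, uniformly over estimators,

$$\|\widetilde\theta-\theta_\omega\|^2\ge\big(4(1-3\eta)(1-\eta)-o(1)\big)\,\sigma^2m\log\log n.$$

The supremum over $(f,\lambda)$ is at least the average over $\omega$. The number $\eta$ is arbitrary and $h_*$ does not depend on it. Part (ii) follows. ∎

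### A.3 Proof of Theorem 5.1

*Upper bounds.* By Jackson's theorem, each $h\in\mathcal C(\alpha,B)$ is within $O(K^{-\alpha})$ of a polynomial of degree $K$ in the uniform norm, with a constant depending only on $\alpha$ and $B$. For the stated $K$, we have $\log\kappa=O(\log n)$, and (4) gives the claimed rate.

If $\alpha>1/2$, apply Lemma A.4 with $L=\infty$ and $K=\lceil n^{1/(2\alpha)}\rceil=o(m)$. This gives the upper bound with constant $\sigma^2/\alpha$.

*Lower bounds.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. There is a constant $c_0>0$, depending only on $\alpha$, $B$, and $\psi$, such that for every integer $M\ge1$,

$$h(x)=\sum_{k=0}^{6M}b_k\,\psi(-M\log x-k)\quad\text{lies in }\mathcal C(\alpha,B)\text{ whenever }\max_k|b_k|\le c_0M^{-\alpha}. \tag{14}$$

Indeed, the terms have disjoint supports in $[e^{-7},1]$, and their derivatives of order $l$ are $O(c_0M^{l-\alpha})$. Note that $h(e^{-k/M})=b_k$.

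For the logarithmic term, fix $\eta\in(0,1/3)$ and put $\beta=\min\{1,1/(2\alpha)\}$. Choose an odd prime $M$ between $n^{(1-\eta)\beta}$ and $2n^{(1-\eta)\beta}$. Let $\chi$ be the Legendre symbol modulo $M$, and put $y(k)=\chi(k)+M^{-1/2}$. For $a,b\in\{0,\dots,M-1\}$, sums over one period satisfy the classical identities

$$\sum_k\chi(k)=0,\qquad\sum_k\chi(k+a)\chi(k+b)=M\mathbf 1\{a=b\}-1.$$

Consequently,

$$\sum_ky(k+a)y(k+b)=M\mathbf 1\{a=b\}. \tag{15}$$

Take $\mu$ as in Lemma A.5, $\nu=\lceil n^{1-\eta/2}/M\rceil$, and $\delta=\mu/\sqrt{\nu M}$. Then $\nu M=o(n)$ and $\delta=o(M^{-\alpha})$. We may therefore use (14) with

$$b_k=\delta\,y(k)\,\mathbf 1\{2M\le k<4M\}.$$

For each $k\in\{2M,\dots,3M-1\}$, give the value $e^{-k/M}$ to $\nu$ reference assets and $\nu$ reference periods. Give each remaining, free, asset or period the value $e^{-a/M}$ for an unknown $a\in\{0,\dots,M-1\}$.

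All free–free and reference–reference entries are zero. By (15), the $M$ possible mean vectors of each free asset or period are orthogonal and have norm $\mu$. Thus (10) holds with zero error and $S=(1-o(1))m$. Applying Lemma A.5 and letting $\eta\downarrow0$ gives the lower bound

$$(2\beta-o(1))\,\sigma^2\left(\frac1N+\frac1T\right)\log n.$$

For $\alpha>1/2$, this matches the upper bound.

For the other term, take $f_t=e^{-(t-1)/T}$ and $\lambda_i=e^{-i/(NT)}$. The numbers $-\log(f_t\lambda_i)$ then form a regular grid of $NT$ points in $(0,1]$. Use (14) with $M=\lceil(NT)^{1/(2\alpha+1)}\rceil$. For $1\le k<M$, let $b_k=\pm c_0M^{-\alpha}$ with independent uniform signs, and set the other $b_k$ to zero.

The $M-1$ terms affect disjoint sets of entries. Each has squared Frobenius norm of order $NT\,M^{-2\alpha-1}\asymp1$. The Bayes risk for $\|\widetilde\theta-\theta\|^2$ is thus a sum of $M-1$ Gaussian two-point risks, each bounded away from zero. Dividing by $NT$ gives a lower bound of order $(NT)^{-2\alpha/(2\alpha+1)}$. ∎

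### A.4 Related Econometrics Literature

Several papers study neighboring models. Ganti, Balzano, and Willett (2015) consider a low-rank matrix observed through an unknown monotone link. We do not assume monotonicity, and our lower bounds rely on links that oscillate. Feng (2023) and Freeman and Kristensen (2026) estimate general non-linear functions of two-way latent effects by local principal components and by low-rank approximation, respectively. We know of no earlier minimax result for model (1) under Assumption 3.2.

Our proofs borrow the following ideas.

- **Entropy of polynomial images.** Zhang and Kileel (2023) give general covering bounds. These contain the logarithm of the ambient dimension, which here would restore the factor $\log(NT)$. Lemma A.1 avoids that factor and, as noted, is a version of a lemma of Zheng (2026). Its random separation argument goes back to Dudley (1978).
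- **Approximation.** Piecewise polynomials on a geometric mesh are a classical tool. Lemma A.2 applies the mesh to factors and loadings separately, so that only $G^m$ labelings arise.
- **Aggregation.** The splitting of $r$ into two independent panels is taken from Nemirovski (2000). The second step is a continuous-time form of the progressive mixture rule (Yang and Barron 1999; Catoni 2004). The identity behind (9) is the mismatched estimation formula of Verdú (2010).
- **Lower bounds.** The cost $2\sigma^2\log M$ of locating one spike is familiar from sparse estimation (Donoho and Johnstone 1994). Fixing the labels of some units and varying the rest is a device used for block models by Gao, Lu, and Zhou (2015). The last argument in Appendix A.3 is the standard one for nonparametric regression (Stone 1982).
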